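# Optimal thresholding for multiphase image segmentation, with and without constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkels showed that 2-phase Mumford-Shah segmentation with given indicator functions is solved exactly by thresholding the minimizer of an unconstrained, strictly convex functional. We determine what remains of this for $K$ phases. A method has *constant* $C$ if its output is at least as good as every competitor whose interfaces are charged $C$ times their cost. We give a single unconstrained, strictly convex functional whose minimizer, thresholded by a pointwise argmin, has constant $K-1$, simultaneously for all additive biases of the phases. No smaller constant is possible for any method that applies a fixed lower semicontinuous rule to a function depending continuously on the data. For general surface tensions, the best constant of such methods equals the distortion of embedding the tensions into the real line. For smooth unconstrained functionals with a homogeneous convex regularizer and a nondegenerate rule, the best constant is governed instead by longest paths through the phases. We determine it exactly for tensions of the form $a_i+a_j$, and within a factor 3 in general.

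## 1 Introduction

For two phases with given indicator functions $f_1,f_2$, the Mumford-Shah problem [2] has a remarkably simple solution. By a theorem of Berkels [1], it suffices to minimize

$$\int_\Omega u^2f_1+(1-u)^2f_2\,dx+\nu|Du|(\Omega) \tag{1}$$

and to threshold at $\frac12$. There is no constraint, the minimizer is unique, and the threshold is known in advance. The other level sets solve the problems in which one phase is favored by a bias.

The multiphase functional proposed in [1] is only separately convex, and no relation between its thresholded minimizers and optimal segmentations is proved there. This leaves open whether one jointly convex functional and one fixed rule can handle $K$ phases, how much must be lost, and whether a constraint reduces the loss. We answer these questions for given indicator functions, measuring the loss by the factor on the competitor's perimeter, cf. (2).

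- **With constraints allowed**, consider methods that apply a fixed lower semicontinuous rule to a continuous function of the data. Their best constant is the line distortion of the surface tensions (Theorem 1, Corollary 1). It is $K-1$ for the Mumford-Shah model.
- **Without constraints**, a multiphase version of (1) attains $K-1$, for all biases at once (Theorem 2).
- **The price of removing the constraint**, for smooth schemes with a homogeneous regularizer and a nondegenerate rule, is governed by longest paths through the phases (Theorem 3, Corollary 2). For $K\ge3$ no such scheme is exact, whatever the surface tensions.

### 1.1 Related work

The constrained 2-phase relaxation is due to Chan, Esedoḡlu and Nikolova [3]. The unconstrained one rests on the level set theorem of Chambolle and Darbon [4], and its strict convexity is used for error control in [5]. Theorem 2 extends the quadratic case of that theorem to $K$ phases.

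Multiphase relaxations usually constrain the unknown to a simplex [6, 7]. The randomized rounding of Kleinberg and Tardos [8], carried to the continuum by Lellmann, Lenzen and Schnörr [9], gives the constant 2 in expectation. Iterated expansion moves [10] also give 2. We do not improve on these algorithms. Theorem 1 shows that, for $K\ge4$, a fixed threshold rule cannot match their constant.

Ordered labels can be handled exactly, as shown by Ishikawa [11] and Pock et al. [12]. This already yields $K-1$ for the Mumford-Shah model, but it needs an ordering constraint and a new solve for each bias. Exactness under conditions on the data is studied in [13] for the Vese-Chan model [14], and in [15] for thresholded scalar ROF minimizers. Orders also govern the complexity dichotomy of Kolmogorov and Živný [16]. Our lower bounds are quantitative and use no complexity assumption.

Penalties on all pairwise differences are known from convex clustering, where product weights appear in [17], and from color denoising [18]. The two-sided certificate in Theorem 2 is in the spirit of the primal-dual analysis in [19]. Lemma 1 is a variant of the classical covering and partition theorems for the cube.

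## 2 Constrained multiphase thresholding

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $K\ge2$. We use standard facts on $BV$ from [20]. A *segmentation* is a measurable map $L:\Omega\to\{1,\dots,K\}$. For a symmetric matrix $\tau\ge0$ and $f\in L^1(\Omega;\mathbb R^K)$, let

$$P_\tau[L]:=\sum_{i<j}\tau_{ij}\,\mathcal H^{n-1}\big(\Omega\cap\partial^*\{L=i\}\cap\partial^*\{L=j\}\big),\qquad E_{f,\tau}[L]:=\int_\Omega f_L\,dx+P_\tau[L].$$

Here $f_L(x)=f_{L(x)}(x)$, and $P_\tau[L]=\infty$ unless all phases have finite perimeter.

We want to minimize $E_{f,\sigma}$, where the *surface tensions* $\sigma$ form a metric on $\{1,\dots,K\}$. The Mumford-Shah (Potts) model has $\sigma_{ij}=\nu$ for $i\ne j$. In the Vese-Chan model, $\sigma$ is $\nu$ times the Hamming distance. We study guarantees of the form

$$E_{f,\sigma}[L]\le E_{f,\tau}[G]\qquad\text{for all segmentations }G. \tag{2}$$

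A method has *constant* $C$ if its output $L$ always satisfies (2) with $\tau=C\sigma$.

*Remark 1.* The constant 1 means global optimality. For $f\ge0$, the constant $C\geq1$ implies $E_{f,\sigma}[L]\le C\min E_{f,\sigma}$. It says more than this ratio, because nothing is lost on the data term. The analyses in [8, 10] give guarantees of this stronger form.

A *threshold rule* is a lower semicontinuous map $T:\mathbb R^m\to\{1,\dots,K\}$. In other words, ties go to the phase with the smaller number. Examples are the first index minimizing $K$ continuous scores, and the Vese-Chan rule $1+\sum_l2^{l-1}\chi_{\{u_l>1/2\}}$.

A method is *stable* if its output is $T\circ u[f]$, where $T$ is a threshold rule and $f\mapsto u[f]$ is continuous from $\{f\in L^\infty:f_k\ge1\}$ to $L^1(\Omega;\mathbb R^m)$. The number $m$ and the way $u[f]$ is computed are arbitrary.

The numbering of the phases places them on a line:

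$$\ell_k:=\sum_{l<k}\sigma_{l,l+1},\qquad \lambda_{ij}:=|\ell_i-\ell_j|\ge\sigma_{ij}.$$

The following statement is essentially a combination of [11, 12] with [4].

**Proposition 1.** *There is a stable method that satisfies (2) with $\tau=\lambda$.*

*Proof.* On the cone $v_1\ge\dots\ge v_{K-1}$ in $L^2$, let

$$J[v]:=\sum_k\int_\Omega(f_{k+1}-f_k)v_k\,dx+\sigma_{k,k+1}|Dv_k|(\Omega).$$

The minimizer $v$ of $\frac12\|v\|^2+J[v]$ is Lipschitz in $f$, so $L:=1+\#\{k:v_k>0\}$ defines a stable method. Optimality means that $J[w]+\langle v,w\rangle\ge0$ on the cone, with equality at $w=v$.

Let $w_k=\min\{v_k^+,\epsilon\}$. Both $w$ and $v-w$ lie in the cone, and $J[v]=J[w]+J[v-w]$ by the coarea formula. Hence equality also holds at $w/\epsilon$. Write $\chi^G_k=\chi_{\{G>k\}}$ and let $\epsilon\to0$. Lower semicontinuity gives

$$J[\chi^L]+\sum_k\int_\Omega v_k^+\,dx\le0\le J[\chi^G]+\sum_k\int_\Omega v_k^+\,dx.$$

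Since $J[\chi^G]=E_{f,\lambda}[G]-\int f_1$ and $\sigma\le\lambda$, the claim follows. □

We now show that no stable method does better. The obstruction is topological.

**Lemma 1.** *Let $N:[-1,1]^{K-1}\to\{1,\dots,K\}$ be lower semicontinuous. Assume for each $k<K$ that $N\le k$ on $\{s_k=-1\}$ and $N\ne k$ on $\{s_k=1\}$. Put*

$$Z_K:=\{N=K\},\qquad Z_k:=\{N=k\}\cap\overline{Z_{k+1}}\quad(k<K).$$

*Then $Z_1\neq\emptyset$.*

*Proof.* Let $d_k$ be the distance to the nonempty closed set $\{N\le k\}$. Given positive numbers $\epsilon_1,\epsilon_2,\dots$, define

$$\varphi_1:=d_1,\qquad\varphi_k:=d_k+(1+s_k)(\epsilon_{k-1}-d_{k-1})^+.$$

Then $\varphi_k=0$ on $\{s_k=-1\}$. On $\{s_k=1\}$ we have $\varphi_k>0$, because there either $d_k>0$ or $d_{k-1}=0$.

Call $(\epsilon_1,\dots,\epsilon_k)$ admissible if $\varphi_j>\epsilon_j$ on $\{s_j=1\}$ for all $j\le k$. By compactness, an admissible tuple of length less than $K-1$ can be extended by any sufficiently small number. We claim that for every admissible $(\epsilon_1,\dots,\epsilon_{k-1})$ there is a point of $Z_k$ with $d_j=\epsilon_j$ for all $j<k$.

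For $k=K$ we use the Poincaré-Miranda theorem [21]: if $K-1$ continuous functions on the cube are such that the $j$-th is negative on $\{s_j=-1\}$ and positive on $\{s_j=1\}$, then they have a common zero. This gives a point with $\varphi_j=\epsilon_j$ for all $j$. Successively we find $d_j=\epsilon_j$ there. In particular $d_{K-1}>0$, so $N=K$.

If the claim holds for $k+1$, let $\epsilon_k\to0$ and take a limit of the corresponding points. It lies in $\overline{Z_{k+1}}$ and has $d_k=0$ and $d_j=\epsilon_j>0$ for $j<k$. Hence it lies in $Z_k$. The case $k=1$ is the lemma. □

**Theorem 1.** *Let $\Omega=(0,1)^n$. Each of the following assumptions implies $\tau_{ij}\ge\lambda_{ij}$ for all $i\ne j$.*

*(a) A stable method satisfies (2) for all bounded $f\ge1$.*

*(b) There are a threshold rule $T$ and a proper, convex, lower semicontinuous functional $R$ on the simplex-valued functions in $L^2(\Omega;\mathbb R^K)$ such that, for all bounded $f\ge1$ and every minimizer $u$ of $\int f\cdot u+R[u]$, the segmentation $T\circ u$ satisfies (2).*

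*Proof.* In case (b), add $\frac\eta2\|u\|^2$ to the functional. The new minimizer $u$ is continuous in $f$, and it minimizes the old functional for the data $f+\eta u$. Since $0\le u_k\le1$, this is a stable method satisfying (2) up to the additive error $\eta$. So in both cases we may assume that such a method exists for every $\eta\in(0,1]$.

*Step 1: the data.* Let $h=2$ on $\{x_1<\frac12\}$ and $h=-2$ elsewhere. This is the divergence of $(1-|2x_1-1|)e_1$, a field of length at most 1 with zero normal trace. Hence

$$\Big|\int_\Omega hw\,dx\Big|\le|Dw|(\Omega)\qquad\text{for }w\in BV(\Omega).$$

Fix $\theta\in(0,1)$ and consider $f_k=M+t_k+\theta\ell_kh$ with $t\in\mathbb R^K$ and a constant $M$. Comparing the output $L$ with the best constant segmentation gives

$$\sum_k(t_k-\min t)\,|\{L=k\}|+\theta\int_\Omega h\,\ell_L\,dx+P_\sigma[L]\le\eta. \tag{3}$$

Since $|\int h\ell_L|\le\ell_K$, it follows that

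$$(t_k-\min t)\,|\{L=k\}|\le\ell_K+1. \tag{4}$$

*Step 2: two consecutive phases cannot pay for an interface.* Let $k<K$ and $S=\{L\notin\{k,k+1\}\}$. The function $w=\sigma_{kL}$ has $|Dw|(\Omega)\le P_\sigma[L]$ by the triangle inequality. The function $\ell_L-\ell_k-w$ vanishes outside $S$ and is bounded by $2\ell_K$. Therefore

$$\Big|\int_\Omega h\,\ell_L\,dx\Big|\le P_\sigma[L]+4\ell_K|S|.$$

For $|S|\le\frac12$, the relative isoperimetric inequality gives $|S|\le c|S|^{1/n}P_\sigma[L]$, with $c$ depending only on $n$ and $\sigma$. Hence there is $\mu\in(0,\frac1{2K})$, independent of $\eta$ and $k$, such that

$$|S|\le K\mu\quad\Longrightarrow\quad\theta\Big|\int_\Omega h\,\ell_L\,dx\Big|\le\frac{1+\theta}2P_\sigma[L]. \tag{5}$$

*Step 3: a cube of biases.* Put $\Lambda=(\ell_K+1)/\mu$. For $s\in[-1,1]^{K-1}$ define

$$t_K=0,\qquad t_k=\Lambda s_k+\min_{j>k}t_j,$$

and fix $M$ so that $f\ge1$ for all $s$. Let $L$ be the output at $s$, and set

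$$N(s):=\max\{k:|\{L\ge k\}|>(K+1-k)\mu\}.$$

The sets $\{T\ge k\}$ are open. By Fatou's lemma, $|\{L\ge k\}|$ is therefore lower semicontinuous in $s$, and so is $N$. By definition,

$$|\{L=N\}|>\mu,\qquad|\{L>N\}|\le(K-1)\mu. \tag{6}$$

Together with (4), this gives $t_N-\min t<\Lambda$. Thus $N\le k$ if $s_k=-1$, and $N\ne k$ if $s_k=1$. Lemma 1 applies.

*Step 4: all phases nearly tie.* From now on $\eta$ is small, and implied constants do not depend on it. Call $s$ *good* if $|\{L<N-1\}|<\mu$.

At a good point, (6) allows us to use (5) with $k=\max\{N-1,1\}$. Then (3) gives $P_\sigma[L]=O(\eta)$ and $\sum_j(t_j-\min t)|\{L=j\}|\le\eta$. By the isoperimetric inequality, one phase has measure $1-O(\eta)$, and by (6) this phase is $N$. Consequently, at every good point,

$$|\{L\ne N\}|<\mu,\qquad t_N\le\min t+O(\eta),\qquad E_{f,\sigma}[L]\ge M+\min t. \tag{7}$$

Any $s^1\in Z_1$ is good. Suppose that $s^k\in Z_k$ is good and $k<K$. Then $|\{L<k\}|<\mu$ at $s^k$, and by semicontinuity also nearby. As $s^k\in\overline{Z_{k+1}}$, there is a good $s^{k+1}\in Z_{k+1}$ within distance $\eta$ of $s^k$. Since $t$ is Lipschitz in $s$, (7) shows that at $s^1$ we have $t_k\le\min t+O(\eta)$ for every $k$.

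At $s^1$, let $i<j$ and compare with the segmentation equal to $i$ on $\{x_1<\frac12\}$ and to $j$ elsewhere. The last inequality in (7) gives

$$0\le-\theta\lambda_{ij}+\tau_{ij}+O(\eta).$$

Let $\eta\to0$ and then $\theta\to1$. □

Optimizing over the numbering of the phases gives the following.

**Corollary 1.** *On the unit cube, the best constant of a stable method is*

$$\min_{\text{numberings}}\ \max_{i<j}\ \frac{\sigma_{i,i+1}+\dots+\sigma_{j-1,j}}{\sigma_{ij}},$$

*which is the least distortion of an embedding of $\sigma$ into $\mathbb R$. In particular, an exact stable method exists if and only if $\sigma$ is isometric to a subset of the line.*

## 3 Unconstrained multiphase thresholding

We now remove the constraint. Let $a_1,\dots,a_K>0$ and $A=\sum_ka_k$. For $i\ne j$ put

$$\sigma_{ij}=a_i+a_j,\qquad\tau_{ij}=2A-a_i-a_j. \tag{8}$$

Then $P_\sigma[L]=\sum_ka_k\operatorname{Per}(\{L=k\})$. The choice $a_k=\nu/2$ is the Mumford-Shah model, with $\tau=(K-1)\sigma$.

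Let $\omega\in L^1(\Omega)$ satisfy $\operatorname{ess\,inf}\omega>0$ and $f_k^2/\omega\in L^1(\Omega)$. We propose the functional

$$\mathcal E[u]:=\frac12\sum_ka_k\int_\Omega\omega\Big(u_k-\frac{f_k}\omega\Big)^2dx+R[u],\qquad R[u]:=\sum_{i<j}a_ia_j|D(u_i-u_j)|(\Omega). \tag{9}$$

It is uniformly convex and lower semicontinuous on $L^2(\omega\,dx;\mathbb R^K)$, so it has a unique minimizer.

*Remark 2.* Since $R$ only sees differences, the minimizer satisfies $\sum a_ku_k=\sum a_kf_k/\omega$. There are thus only $K-1$ unknown functions. For $K=2$, $a_k=\nu/2$ and $\omega=f_1+f_2$, the substitution $(u_1,u_2)=(1-u,u)$ turns (9) into $\nu/2$ times (1), up to a constant. The choice $\omega=1$ corresponds to the ROF variant in [1].

The key property of $R$ is that raising the lowest components to a common level saves at least the perimeter of the resulting soft segmentation.

**Lemma 2.** *Let $u\in L^1(\Omega;\mathbb R^K)$ with $R[u]<\infty$, and let $\epsilon>0$. Define $\beta(x)$ by $\sum_ka_k(\beta-u_k)^+=\epsilon$, and put*

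$$v_k:=\max\{u_k,\beta\},\qquad y_k:=a_k(v_k-u_k)/\epsilon.$$

*Then*

$$R[v]+\epsilon\sum_ka_k|Dy_k|(\Omega)\le R[u].$$

*Proof.* Subtracting $u_1$ from all components changes none of the three terms, so we may assume $u\in BV$.

First let $u$ be smooth. The level $\beta$ is a Lipschitz, piecewise affine function of $u$. Fix a nonempty index set $I$ and consider the points where $\{k:u_k<\beta\}=I$. Write

$$\xi_k=\nabla u_k,\qquad A_I=\sum_{i\in I}a_i,\qquad\bar\xi=\frac1{A_I}\sum_{i\in I}a_i\xi_i.$$

At almost all of these points, $\nabla v_k=\bar\xi$ for $k\in I$ and $\nabla v_k=\xi_k$ otherwise. We compare the integrands of $R[u]$ and $R[v]$ pair by pair.

Pairs outside $I$ contribute the same amount to both. For $j\notin I$, convexity gives

$$\sum_{i\in I}a_ia_j|\bar\xi-\xi_j|\le\sum_{i\in I}a_ia_j|\xi_i-\xi_j|.$$

Pairs inside $I$ contribute nothing to $R[v]$. Their contribution to $R[u]$ covers the remaining term:

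$$\epsilon\sum_ka_k|\nabla y_k|=\sum_{i\in I}a_i^2|\xi_i-\bar\xi|\le\sum_{\substack{i<j\\ i,j\in I}}a_ia_j\frac{a_i+a_j}{A_I}|\xi_i-\xi_j|\le\sum_{\substack{i<j\\ i,j\in I}}a_ia_j|\xi_i-\xi_j|.$$

Integration proves the smooth case.

In general, approximate $u$ strictly in $BV$ by smooth functions. The right hand side converges by Reshetnyak's continuity theorem [20, Theorem 2.39]. The functions $v$ and $y$ converge in $L^1$, so the left hand side is lower semicontinuous. □

**Theorem 2.** *Let $\sigma,\tau$ be given by (8), and let $u$ minimize (9). For $t\in\mathbb R^K$, let $L^t(x)$ be the first index that minimizes $u_k(x)+t_k$. Then, for every $t$ and every segmentation $G$,*

$$E_{f+t\omega,\sigma}[L^t]\ \le\ \int_\Omega\omega\min_k(u_k+t_k)\,dx\ \le\ E_{f+t\omega,\tau}[G].$$

*In particular, $L^t$ has constant $K-1$ for the Mumford-Shah model.*

*Proof.* Replacing $f$ by $f+t\omega$ replaces $u$ by $u+t$ and leaves $r:=f-\omega u\in L^1$ unchanged. So it suffices to treat $t=0$. Write $L=L^0$. Optimality of $u$ means

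$$\int_\Omega\sum_ka_kr_kw_k\,dx\le R[u+w]-R[u]\qquad\text{for all }w\in L^2(\omega\,dx;\mathbb R^K). \tag{10}$$

*The second inequality.* Let the phases of $G$ have finite perimeter, and take $w_k=-\chi_{\{G=k\}}/a_k$. On an interface between the phases $i$ and $j$, the pair $(i,j)$ contributes $a_i+a_j$ to the density of $R[w]$. For every other $k$, the pairs $(i,k)$ and $(j,k)$ contribute $a_k$ each. Hence $R[w]=P_\tau[G]$.

Since $R$ is subadditive, (10) gives $-\int r_G\le P_\tau[G]$. Therefore

$$\int_\Omega\omega\min_ku_k\,dx\le\int_\Omega\omega u_G\,dx=\int_\Omega(f_G-r_G)\,dx\le E_{f,\tau}[G].$$

*The first inequality.* Since $f_L=\omega\min_ku_k+r_L$, we have to show

$$\int_\Omega r_L\,dx+\sum_ka_k\operatorname{Per}(\{L=k\})\le0. \tag{11}$$

Insert the bounded function $w=v-u$ from Lemma 2 into (10) and divide by $\epsilon$:

$$\int_\Omega\sum_kr_ky_k\,dx+\sum_ka_k|Dy_k|(\Omega)\le0.$$

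Here $0\le y_k\le1$. If the smallest component of $u$ is unique a.e., then $y_k\to\chi_{\{L=k\}}$ a.e. as $\epsilon\to0$. Dominated convergence and lower semicontinuity yield (11).

In general, the smallest component of $u+\delta(1,2,\dots,K)$ is unique a.e. for all but countably many $\delta$. For these $\delta$, the corresponding segmentations satisfy (11) with the same $r$. As $\delta\downarrow0$ they converge pointwise to $L$, and (11) passes to the limit in the same way. □

For $K=2$ we have $\tau=\sigma$, and we recover the exact thresholding theorem of [1].

*Remark 3.* No other choice of $u$ could improve Theorem 2. Let $\Omega=(0,1)^n$ and $\omega=1$. Suppose that for each bounded $f$ there is some measurable $u$ such that, for every $t$, the segmentation $L^t$ satisfies (2) for the data $f+t$ with a matrix $\tau'$. By the last step of the proof above, this holds for every order of tie-breaking. The proof of Theorem 1 varies only $t$, so it applies in every numbering. Numbering $i$ first and $j$ last gives $\tau'_{ij}\ge2A-a_i-a_j$.

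## 4 The price of removing the constraint

A stable method has to pay for one ordering of the phases, which it may choose. We now show that a smooth unconstrained functional has to pay for all orderings, even if only the unbiased problem is of interest. For a metric $\sigma$ and $i\ne j$, let

$$\sigma^*_{ij}:=\max\Big\{\sum_{k<K}\sigma_{\pi(k)\pi(k+1)}:\ \pi\text{ a permutation with }\pi(1)=i,\ \pi(K)=j\Big\}.$$

A *smooth unconstrained scheme* outputs $T\circ u$, where $u\in L^2(\Omega;\mathbb R^m)$ minimizes

$$\int_\Omega\Psi(f(x),u(x))\,dx+\nu R[u].$$

The number $m$ is arbitrary. With $U$ a neighborhood of $\mathbf 1=(1,\dots,1)\in\mathbb R^K$, we assume the following.

1. $\Psi$ is $C^2$ on $U\times\mathbb R^m$, and $cI\le D_u^2\Psi\le c^{-1}I$ there for some $c>0$. We write $\bar u(f)$ for the minimizer of $\Psi(f,\cdot)$.
2. $R:L^2\to[0,\infty]$ is convex, lower semicontinuous, positively 1-homogeneous, invariant under adding constants, and finite on affine maps. It may be nonlocal or of higher order.
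3. $T$ is Borel and *nondegenerate*: there is $\kappa>0$ such that $T(u)=k$ whenever, for some $f\in U$,
$$|u-\bar u(f)|<\kappa\big(\min_{l\ne k}f_l-f_k\big).$$

The last condition says that, on constant data, the rule tolerates errors proportional to the lead of the best phase. The functional (1) is such a scheme. So is (9) with $\omega=1$ or $\omega=\sum_kf_k$, after replacing $a$ by $\nu a$ and dividing by $\nu$.

**Theorem 3.** *Let $\Omega=(0,1)^n$. Suppose that a smooth unconstrained scheme satisfies (2), with $\nu\sigma$ and $\nu\tau$ in place of $\sigma$ and $\tau$, for all $\nu>0$ and all affine $f:\overline\Omega\to U$. Then $\tau_{ij}\ge\sigma^*_{ij}$ for all $i\ne j$.*

*Proof.* The assumptions do not refer to the numbering. It therefore suffices to show $\tau_{1K}\ge\sum_{k<K}\sigma_{k,k+1}$. Fix $\delta\in(0,1)$.

*Step 1: a ramp through all phases.* For small $\epsilon>0$ and a position $z$ to be chosen, let

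$$g_k(x):=\epsilon k^2-2k(x_1-z)=\epsilon\big((k-y)^2-y^2\big),\qquad y:=\frac{x_1-z}\epsilon.$$

On the strip $S_k=\{|y-k|<\frac14\}$, of width $\epsilon/2$, the component $g_k$ is the smallest by a margin of at least $\epsilon/2$. Let $G=1$ on $\{y<\frac{K+1}2\}$ and $G=K$ elsewhere. With $\nu_0:=K^3\epsilon^2/\delta$, we have

$$\int_\Omega(g_G-\min_kg_k)\,dx\le K^3\epsilon^2=\delta\nu_0. \tag{12}$$

*Step 2: the linearized scheme barely changes the ramp.* By the implicit function theorem, $\bar u$ is $C^1$. Put $H=D_u^2\Psi(\mathbf 1,\bar u(\mathbf 1))$ and $B=D\bar u(\mathbf 1)$. Let $v$ minimize

$$\tfrac12\|v-Bg\|_H^2+\nu_0R[v],\qquad\text{where }\|e\|_H^2=\int_\Omega e\cdot He\,dx.$$

The map $Bg$ differs by a constant from $w:=-2x_1B(1,2,\dots,K)^T$. So $e:=v-Bg$ minimizes $\frac12\|e\|_H^2+\nu_0R[w+e]$ and does not depend on $z$. Comparison with $e=0$ gives

$$\tfrac12\|e\|_H^2\le\nu_0\big(R[w]-R[w+e]\big).$$

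Thus $e\to0$ in $L^2$ as $\epsilon\to0$. Lower semicontinuity of $R$ then improves this to $\|e\|^2=o(\nu_0)=o(\epsilon^2)$. Hence the set $\{|e|\ge\kappa\epsilon/4\}$ has measure $o(1)$.

The cube contains $\lfloor1/((K+1)\epsilon)\rfloor$ disjoint slabs $W=\{z<x_1<z+(K+1)\epsilon\}$. For small $\epsilon$, one of them satisfies

$$|W\cap\{|e|\ge\kappa\epsilon/4\}|<\delta\epsilon/4. \tag{13}$$

Fix such $\epsilon$ and $z$. All strips $S_k$ lie in $W$.

*Step 3: return to the scheme.* For small $\rho>0$, run the scheme with $f=\mathbf 1+\rho g$ and $\nu=\rho\nu_0$. Write its minimizer as $u=\bar u(\mathbf 1)+\rho v_\rho$, and put

$$\Gamma_\rho(q):=\rho^{-1}D_u\Psi\big(f,\bar u(\mathbf 1)+\rho q\big).$$

By the homogeneity and invariance of $R$, the two optimality conditions are

$$-\Gamma_\rho(v_\rho)\in\nu_0\partial R[v_\rho],\qquad-H(v-Bg)\in\nu_0\partial R[v].$$

Monotonicity of $\partial R$ and uniform convexity of $\Psi$ give

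$$c\|v_\rho-v\|\le\|\Gamma_\rho(v)-H(v-Bg)\|.$$

As $\rho\to0$, the function $\Gamma_\rho(v)$ converges pointwise to $H(v-Bg)$ and is bounded by a fixed multiple of $1+|v|$. So $v_\rho\to v$ in $L^2$, and therefore $(u-\bar u(f))/\rho\to e$ in $L^2$. By (13), for small $\rho$ the set

$$X:=W\cap\{|u-\bar u(f)|\ge\kappa\rho\epsilon/2\}$$

has measure less than $\delta\epsilon/2$. By nondegeneracy, the output $L$ equals $k$ on $S_k\setminus X$.

*Step 4: counting interfaces.* All but a fraction $\delta$ of the lines parallel to $e_1$ meet $X$ in length less than $\epsilon/2$. On each such line, $L$ equals $k$ on a subset of $S_k$ of positive length, for every $k$. Slicing and the triangle inequality give

$$P_\sigma[L]\ge(1-\delta)\sum_{k<K}\sigma_{k,k+1}.$$

On the other hand, (2), (12) and $f_L\ge\min_kf_k$ give $P_\sigma[L]\le\delta+\tau_{1K}$. Let $\delta\to0$. □

*Remark 4.* Unlike the proof of Theorem 1, this argument uses only points where one phase wins by a margin. Tie-breaking plays no role.

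**Corollary 2.** *Let $K\ge3$, let $\sigma$ be a metric, and put $C^*=\max_{i\ne j}\sigma^*_{ij}/\sigma_{ij}$. On the unit cube, the infimum of the constants of smooth unconstrained schemes lies between $C^*$ and $3C^*$, and $C^*\ge K-1$. If $\sigma_{ij}=a_i+a_j$ with all $a_k>0$, it equals $C^*$ and is attained by (9).*

*Proof.* The lower bound is Theorem 3. Taking a closest pair $i,j$ shows $C^*\ge K-1$. If $\sigma_{ij}=a_i+a_j$, then $\sigma^*$ is the matrix $\tau$ in (8), and Theorem 2 applies.

For a general metric, apply Theorem 2 with $a_i=\frac1K\sum_k\sigma_{ik}$. Since $a_i+a_j\ge\sigma_{ij}$, the guarantee (2) holds with $\tau_{ij}=2A-a_i-a_j$. Fix $i\ne j$ and put

$$Q_1=\sum_{k\ne i,j}(\sigma_{ik}+\sigma_{jk}),\qquad Q_2=\sum_{k,l\notin\{i,j\}}\sigma_{kl}.$$

Averaging over all orders of the intermediate phases gives $\sigma^*_{ij}\ge(Q_1+Q_2)/(K-2)$. Therefore

$$K\tau_{ij}=3Q_1+2Q_2+2\sigma_{ij}\le3(K-2)\sigma^*_{ij}+2\sigma^*_{ij}<3K\sigma^*_{ij}.\qquad\square$$

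## 5 Examples

The two corollaries give the following best constants.

| Surface tensions | Stable methods | Smooth unconstrained schemes |
|---|---|---|
| Mumford-Shah, $K$ phases | $K-1$ | $K-1$ |
| Ordered labels, $\sigma_{ij}=\lvert i-j\rvert$ | $1$ | of order $K^2$ |
| Vese-Chan, 4 phases | $3$ | between $5$ and $6$ |

For the Mumford-Shah model, removing the constraint costs nothing. An optimal method is to minimize

$$\sum_k\int_\Omega(u_k-f_k)^2\,dx+\nu\sum_{i<j}|D(u_i-u_j)|(\Omega)$$

and to select the smallest component at each point. For ordered labels, in contrast, the constraint of [11, 12] is essential within the classes studied here.

For the Vese-Chan model with $K=2^b$ phases, $b\ge2$ and $\nu=1$, the weights $a_k=b/2$ give the constant $b(K-1)$. For a lower bound, list the words with last bit 0 in a cyclic Gray code, and insert after each word but the last its complement. This path has adjacent endpoints and length $(2b-1)(K/2-1)$. Inserting the one missing word does not shorten it. Hence the best unconstrained constant is $(1+o(1))K\log_2K$. For $b=2$, the path $00,11,10,01$ gives the lower bound 5 in the table.

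Two questions remain open. We have not determined the exact unconstrained constant for every metric. Moreover, Theorem 1 concerns the guarantee (2), and it does not determine the best plain energy ratio of stable methods.
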